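# Why Fairness Can Backfire: A Short Proof of the Leveling-Down Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness constraint on a machine learning (ML) classifier can reduce the opportunities of the group it is meant to protect. Yang, Chang, and Chen (2026) describe when this happens for Bayes-optimal classifiers. If the classifier sees the sensitive attribute, the two groups' rates move in opposite directions. If it does not, a separation condition makes both rates fall or both rise. We give short, self-contained proofs of both statements, for all three of their fairness notions and every tolerance level. The proofs rest on one observation: an optimal fair classifier cannot be moved toward the unconstrained optimum and remain fair. Each statement follows by exhibiting one such move. We use no duality, Neyman–Pearson lemma, or property of a Lagrange multiplier, and we weaken the regularity assumptions.

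## 1. Introduction

Lenders and employers who rely on ML are often asked to limit the gap between demographic groups. One way to narrow a gap is to serve fewer people in every group, a form of *leveling down* (Mittelstadt et al. 2023). Yang, Chang, and Chen (2026), henceforth YCC, find that this can be the optimal response to a fairness constraint even when the population distribution is known.

YCC distinguish two regimes. In the *attribute-aware* regime, decisions may depend on the sensitive attribute, and fairness weakly raises the disadvantaged group's rate and weakly lowers the advantaged group's (their Theorem 1). In the *attribute-blind* regime, decisions may not depend on it. Their main result (their Theorem 3) gives one condition under which both rates then weakly fall and another under which both weakly rise. Their analysis starts from a Lagrangian description of the optimal classifier and follows the threshold shifts caused by the multiplier. We ask: *how much must one know about the optimal classifier to know whom it helps?*

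Very little is needed, and we make three contributions.

**First**, we prove the blind theorem in a few lines. Under the leveling-down condition, no two accepted candidates push the disparity in opposite directions. Rejecting any of them therefore preserves fairness. Hence an optimal fair rule accepts nobody whom the unconstrained rule rejects. Leveling up is the mirror image.

**Second**, we show that the threshold formula in YCC's statement conceals no work. One exchange step gives the same conclusion for every optimal randomized classifier, outside a tie case in which that stronger claim can fail.

**Third**, we obtain the aware theorem from the same observation, by clipping the group rates to an interval.

Section 2 discusses earlier work, and Section 3 sets up the problem. Sections 4 and 5 treat the aware and blind regimes, and Section 6 concludes. The Appendix contains all proofs, which invoke no result from the literature.

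## 2. Related Work

One stream of research determines the *form of Bayes-optimal fair classifiers*, using duality (Menon and Williamson 2018, Chen et al. 2024, Yang et al. 2025) or the generalized Neyman–Pearson lemma (Zeng et al. 2024). We take from it the linear expressions for risk and disparity, which we rederive, and we use none of its characterization theorems. Chen et al. (2024) view a fair classifier as a set of costly changes to the unconstrained one, and our Lemma 1 adopts that view. The lemma is a direct consequence of the classical excess-risk formula (Devroye et al. 1996). The exchange in Proposition 1 is a standard device in the tradition of Neyman and Pearson (1933), applied to fair classification by Corbett-Davies et al. (2017).

A second stream studies *effects on groups*. Liu et al. (2018) locate optimal selection rates under exact parity using concavity and first-order conditions. Rolf et al. (2020, Appendix C) compare rates under approximate demographic parity with profit-maximizing rates. Both are precursors of the aware theorem.

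The closest work is YCC, to whom the two redistribution theorems, the separation conditions, and the deletion-only and inclusion-only interpretation are due. Their arXiv paper defers its proofs to a full version that we have not seen, and we know of no other proof of the blind theorem. Our comparison is therefore with the route their paper lays out. That route obtains an optimal multiplier, relates its sign to the advantaged group, and determines which decisions change at that multiplier. The argument here needs none of these steps, and it never asks whether the constraint binds.

## 3. Preliminaries

### 3.1. Classification

A candidate has features $X\in\mathcal X$, a sensitive attribute $S\in\{0,1\}$, and a label $Y\in\{0,1\}$. The decision maker observes $V=(X,S)$ in the aware regime and $V=X$ in the blind regime. A *classifier* is a measurable function $f$ of $V$ with values in $[0,1]$, and it accepts the candidate ($\hat Y=1$) with probability $f(V)$. We omit the argument $V$ inside expectations.

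Let $\eta(V)=P(Y=1\mid V)$ and fix a cost $c\in[0,1]$. The risk of $f$ is

$$
R(f)=(1-c)P(\hat Y=0,Y=1)+cP(\hat Y=1,Y=0)=(1-c)E[\eta]-E[(\eta-c)f]. \tag{1}
$$

It is minimized by the unconstrained Bayes classifier $f^*=\mathbf 1[\eta>c]$. Our only standing regularity assumption is

$$
P(\eta(V)=c)=0, \tag{2}
$$

which is implied by the density assumptions of YCC.

### 3.2. Fairness-Aware Classification

Let $y^\star=\{0,1\}$ for demographic parity (Dwork et al. 2012), $y^\star=\{1\}$ for equal opportunity (Hardt et al. 2016), and $y^\star=\{0\}$ for predictive equality (Corbett-Davies et al. 2017). As in YCC, the events $G_s=\{S=s,\ Y\in y^\star\}$ have positive probability. The *notion-target rate* (NTR) of group $s$ and the *disparity* are

$$
\mathrm{Rate}_s(f)=E[f\mid G_s],\qquad \mathrm{DM}(f)=\mathrm{Rate}_1(f)-\mathrm{Rate}_0(f).
$$

YCC's correction term $\nu_{\mathrm{DM}}$ is, for each notion and regime,

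$$
\nu(V)=\frac{P(G_1\mid V)}{P(G_1)}-\frac{P(G_0\mid V)}{P(G_0)}.
$$

Conditioning on $V$ and using $E[\nu]=0$ gives

$$
\mathrm{DM}(f)=E[\nu f]=-E[\nu(1-f)]. \tag{3}
$$

Fix any of the three notions and any tolerance $\delta\in[0,1]$. A classifier $f$ is *fair* if $|\mathrm{DM}(f)|\le\delta$. It is a *Bayes-optimal fair classifier* if it also minimizes $R$ among fair classifiers.

**Lemma 1 (No Fair Move Toward the Bayes Classifier).** *Let $f$ be a Bayes-optimal fair classifier. If a fair classifier $g$ lies between $f$ and $f^*$ at every input, then $g=f$ almost surely (a.s.).*

The reason is that every departure from $f^*$ is costly, so undoing part of one lowers the risk.

## 4. Fair ML Impacts in the Attribute-Aware Regime

Let $V=(X,S)$. Name the advantaged group $s_h$ and the disadvantaged group $s_l$, so that $\mathrm{Rate}_{s_l}(f^*)\le \mathrm{Rate}_{s_h}(f^*)$.

### 4.1. Impact on Different Groups

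**Theorem 1 (NTR Redistribution with $S$).** *Every Bayes-optimal fair classifier $f$ satisfies*

$$
\mathrm{Rate}_{s_l}(f^*)\le \mathrm{Rate}_s(f)\le \mathrm{Rate}_{s_h}(f^*)\qquad\text{for } s=0,1.
$$

Taking $s=s_l$ on the left and $s=s_h$ on the right gives YCC's Theorem 1: the disadvantaged group's rate cannot fall, and the advantaged group's cannot rise.

### 4.2. Redistribution Mechanism: Clipping the Rates

With access to $S$, the decision maker can mix $f$ with $f^*$ separately within each group. A rate outside the interval of Theorem 1 can thus be pulled back to the nearest endpoint. This does not widen the gap, so Lemma 1 rules out such a rate.

## 5. Fair ML Impacts in the Attribute-Blind Regime

Now let $V=X$. Following YCC, put $\zeta(x)=(\eta(x)-c)/\nu(x)$ wherever $\nu(x)\neq0$, and define

$$
A_{\max}=\sup_{\nu>0}\zeta,\qquad A_{\min}=\inf_{\nu>0}\zeta,\qquad B_{\max}=\sup_{\nu<0}\zeta,\qquad B_{\min}=\inf_{\nu<0}\zeta .
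$$

Infinite values are allowed, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. YCC state their theorem for a Bayes-optimal fair classifier given by

$$
f(x)=\mathbf 1[\eta(x)>c+\lambda\nu(x)], \tag{4}
$$

where $\lambda$ is the optimal multiplier. Below, $\lambda$ is simply a real number.

### 5.1. Impact on Different Groups

**Theorem 2 (NTR Redistribution Without $S$).** *Let $f$ be a Bayes-optimal fair classifier of the form (4).*

*(i) If $A_{\max}\le B_{\min}$, then $f\le f^*$ a.s., and $\mathrm{Rate}_s(f)\le \mathrm{Rate}_s(f^*)$ for both groups.*

*(ii) If $B_{\max}<A_{\min}$, then $f\ge f^*$ a.s., and $\mathrm{Rate}_s(f)\ge \mathrm{Rate}_s(f^*)$ for both groups.*

Theorem 2 contains YCC's Theorem 3 in full, including the case of equality in (i). It allows $\nu(X)$ to have atoms and to vanish with positive probability.

The next result removes formula (4), so one need not know that optimal classifiers are threshold rules.

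**Proposition 1 (The Threshold Form Is Not Needed).** *Both parts of Theorem 2 hold for every Bayes-optimal fair classifier, unless $A_{\max}=B_{\min}$ and $\zeta(X)$ takes this value with positive probability.*

The exception requires a decision boundary $\{\eta=c+\lambda\nu\}$ of positive probability, whereas YCC treat such boundaries as null. Theorem 2 covers this case too, because (4) specifies that ties are rejected.

**Remark 1 (Ties).** The exception cannot be dropped. Let $X$ be uniform on $[0,1]$, and given $X$ let $S$ and $Y$ be independent $\mathrm{Bern}(X)$ variables. Take demographic parity, $c=1/2$, and $\delta=0$. Then $\nu(x)=4x-2$, $\zeta\equiv1/4$, and $R(f)=(1-\mathrm{DM}(f))/4$, so every fair classifier is optimal. The rates under $f^*$ are $1/4$ and $3/4$. Accepting everyone raises both, although $A_{\max}=B_{\min}$. Rule (4) with $\lambda=1/4$ rejects everyone and lowers both. Since $B_{\max}=A_{\min}$ here, the inequality in (ii) must also be strict.

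### 5.2. Redistribution Mechanism: One-Sided Selection

Call a function *one-signed* if it is a.s. nonnegative or a.s. nonpositive. Theorem 2 and Proposition 1 both reduce to the following fact.

**Lemma 2 (One-Sided Selection).** *Let $f$ be a Bayes-optimal fair classifier. If $\nu f$ is one-signed, then $f\le f^*$ a.s. If $\nu(1-f)$ is one-signed, then $f\ge f^*$ a.s.*

The only reason to accept a candidate with $\eta<c$ is to offset the disparity created by other acceptances. When $\nu f$ is one-signed, no offsetting takes place, so such candidates are rejected. The separation conditions serve only to make the accepted set, or the rejected set, one-sided in this sense.

## 6. Conclusion

Both of YCC's redistribution theorems follow from comparing an optimal fair classifier with a clipped copy of itself. In the aware regime we clip its group rates, and in the blind regime we clip its decisions at $f^*$. The direction of impact can therefore be found without solving the constrained problem. We have not treated YCC's supplementary results on precision and on varying $\delta$.

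## Appendix. Proofs

**Proof of Lemma 1.** Where $\eta>c$ we have $f^*=1$, so $g\ge f$. Where $\eta<c$ we have $f^*=0$, so $g\le f$. Optimality of $f$ and (1) give

$$
0\ge R(f)-R(g)=E[(\eta-c)(g-f)]=E\big[|\eta-c|\,|g-f|\big].
$$

By (2), $g=f$ a.s. ∎

**Proof of Theorem 1.** Let $I=[\mathrm{Rate}_{s_l}(f^*),\mathrm{Rate}_{s_h}(f^*)]$, and let $r_s$ be the point of $I$ nearest to $\mathrm{Rate}_s(f)$. Since $\mathrm{Rate}_s(f^*)\in I$, the point $r_s$ lies between $\mathrm{Rate}_s(f)$ and $\mathrm{Rate}_s(f^*)$. Hence, for suitable $\theta_0,\theta_1\in[0,1]$, the classifier

$$
g(x,s)=(1-\theta_s)f(x,s)+\theta_sf^*(x,s)
$$

has rates $r_0$ and $r_1$. Projection onto an interval does not increase distances, so $|r_1-r_0|\le|\mathrm{DM}(f)|\le\delta$. Lemma 1 gives $g=f$ a.s., and thus $\mathrm{Rate}_s(f)=r_s\in I$. ∎

**Proof of Lemma 2.** If $\nu f$ is one-signed, take $g=\min(f,f^*)$. By (3),

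$$
|\mathrm{DM}(g)|\le E[|\nu|g]\le E[|\nu|f]=|\mathrm{DM}(f)|\le\delta .
$$

If $\nu(1-f)$ is one-signed, take $g=\max(f,f^*)$. The same chain holds with $1-g$ and $1-f$ inside the expectations. In either case Lemma 1 gives $f=g$ a.s. ∎

**Proof of Theorem 2.** Consider any $x,x'$ with $\nu(x)>0>\nu(x')$.

(i) If rule (4) accepted both points, then

$$
B_{\min}\le\zeta(x')<\lambda<\zeta(x)\le A_{\max},
$$

contrary to hypothesis. So $\nu f$ is one-signed, and Lemma 2 gives $f\le f^*$ a.s.

(ii) If rule (4) rejected both points, then

$$
A_{\min}\le\zeta(x)\le\lambda\le\zeta(x')\le B_{\max},
$$

contrary to hypothesis. So $\nu(1-f)$ is one-signed, and Lemma 2 gives $f\ge f^*$ a.s.

Taking expectations given $G_s$ yields the inequalities for the rates. ∎

**Proof of Proposition 1.** Put $q=f$ in case (i) and $q=1-f$ in case (ii). By Lemma 2, it suffices to show that $\nu q$ is one-signed. Suppose it is not. Then $a=E[\nu^+q]$ and $b=E[\nu^-q]$ are both positive, where $\nu^\pm=\max(\pm\nu,0)$. Both signs of $\nu$ occur, so the two extrema in the hypothesis are finite. Define

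$$
d=q\cdot\frac{b\,\mathbf 1[\nu>0]+a\,\mathbf 1[\nu<0]}{a+b},\qquad m=\frac{ab}{a+b}>0 .
$$

Then $0\le d\le q$ and $E[\nu^+d]=E[\nu^-d]=m$, so $E[\nu d]=0$. Also $\eta-c=\zeta\nu^+-\zeta\nu^-$ wherever $d>0$.

In case (i), $f-d$ is therefore a fair classifier, and

$$
0\le R(f-d)-R(f)=E[(\eta-c)d]\le m(A_{\max}-B_{\min})\le0 .
$$

Equality holds throughout. This forces $A_{\max}=B_{\min}$ and $\zeta=A_{\max}$ a.s. on the event $\{\nu^+d>0\}$, which has positive probability. That is the excluded case.

In case (ii), $f+d$ is a fair classifier, and

$$
R(f)-R(f+d)=E[(\eta-c)d]\ge m(A_{\min}-B_{\max})>0,
$$

contradicting the optimality of $f$. ∎

## References

Chen W, Klochkov Y, Liu Y (2024) Post-hoc bias scoring is optimal for fair classification. *ICLR*. arXiv:2310.05725.

Corbett-Davies S, Pierson E, Feller A, Goel S, Huq A (2017) Algorithmic decision making and the cost of fairness. *KDD*.

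Devroye L, Györfi L, Lugosi G (1996) *A Probabilistic Theory of Pattern Recognition* (Springer).

Dwork C, Hardt M, Pitassi T, Reingold O, Zemel R (2012) Fairness through awareness. *ITCS*.

Hardt M, Price E, Srebro N (2016) Equality of opportunity in supervised learning. *NeurIPS*.

Liu LT, Dean S, Rolf E, Simchowitz M, Hardt M (2018) Delayed impact of fair machine learning. *ICML*. arXiv:1803.04383.

Menon AK, Williamson RC (2018) The cost of fairness in binary classification. *Proc. Machine Learning Res.* 81:107–118.

Mittelstadt B, Wachter S, Russell C (2023) The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404.

Neyman J, Pearson ES (1933) On the problem of the most efficient tests of statistical hypotheses. *Philos. Trans. Roy. Soc. A* 231:289–337.

Rolf E, Simchowitz M, Dean S, Liu LT, Björkegren D, Hardt M, Blumenstock J (2020) Balancing competing objectives with noisy data: Score-based classifiers for welfare-aware machine learning. *ICML*. arXiv:2003.06740.

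Yang Y, Chang X, Chen P (2026) Fairness may backfire: When leveling-down occurs in fair machine learning. arXiv:2603.06901.

Yang Y, Huang Y, Chang X (2025) Bayes-optimal fair classification with multiple sensitive features. arXiv:2505.00631.

Zeng X, Jiang K, Cheng G, Dobriban E (2024) Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.
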